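# The second term of the pointwise minimax risk for analytic functions in Gaussian noise

Claude

*Autonomous unpublished manuscript*

A regression function is observed in Gaussian noise on the grid $h\mathbb Z$ and lies in a ball of a Hilbert space of functions analytic in a strip. Golubev, Levit and Tsybakov found a linear estimator which is asymptotically minimax at a point. We determine how far it can be improved. For a derivative of any fixed order, and symmetric monotone losses satisfying a growth restriction, we obtain the second term of the minimax risk as $h\to0$. The best estimator performs as the best linear one would if the squared radius of the ball were multiplied by $e^{-\varkappa}$. The absolute constant $\varkappa$ is characterized as a limit, with an explicit error bound, and lies between $0.25$ and $1.36$. Under quadratic loss, no subfamily of bounded dimension yields the second term. Under the same loss, one explicit cubic correction improves each fixed derivative of the linear estimator, for small $h$, at every point and for every function of the class.

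*Keywords:* analytic function; hardest subproblem; nonlinear estimator; second-order minimax estimation

## 1. Introduction

Since the work of Pinsker (1980), exact minimax constants have been found in a number of nonparametric problems. For estimation at a point, the principal examples concern very smooth functions. Ibragimov and Hasminskii (1984) treated periodic analytic functions. Golubev, Levit and Tsybakov (1996) treated functions analytic in a strip, and showed that the derivatives of one kernel estimator are asymptotically minimax for a wide family of losses. Adaptive versions are due to Lepski and Levit (1998), and $L_p$-losses were studied by Guerre and Tsybakov (1998).

In the theorem of Golubev *et al.* (1996) the normalized risk approaches its limit only at the rate $1/\log(1/h)$, where $h$ is the spacing of the design. The limit does not even involve the radius of the class. To learn whether the kernel estimator can be improved, one has to find the next term.

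Second terms are known in several regular problems. Levit (1980) and Bickel (1981) obtained the term $-\pi^2/\tau^2$ for a normal mean confined to $[-\tau,\tau]$. Golubev and Levit (1996) considered a distribution function, and Dalalyan *et al.* (2006) a semiparametric shift; in both papers the second term comes from a linear smoothing problem. A second-order advantage of nonlinear estimators was recently found in randomized experiments by Sudijono *et al.* (2026).

The work closest to ours is the general theory of linear functionals on convex classes (Ibragimov and Hasminskii 1984; Donoho and Liu 1991; Donoho 1994). It shows that the affine minimax quadratic risk is that of a hardest one-dimensional subfamily, and exceeds the minimax risk by a factor of at most $1.25$. Sacks and Strawderman (1982) showed that minimax linear estimators can be improved by nonlinear corrections. Levit (2010) compared non-asymptotic lower bounds with linear risks, for analytic classes among others. In our problem, linear estimators and one-dimensional subfamilies leave a gap of $2\log\pi$ in the coefficient of the second term, and do not determine its sign.

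We show that this coefficient exists and that, after normalization, it is the same for all losses and all derivatives. It is positive and lies strictly inside the gap. Thus linear estimators are not second-order minimax. The method of the hardest parametric subfamily, which goes back to Stein (1956), also fails at this order, however many parameters are allowed, provided their number stays bounded. We do not obtain the coefficient in closed form.

## 2. Main results

The observations are
$$y_j=f(jh)+\xi_j,\qquad j\in\mathbb Z,$$
with independent $N(0,\sigma^2)$ errors. The real function $f$ belongs to the class $\mathcal A_\gamma(L)$ defined by
$$\|f\|_\gamma^2=\frac1{2\pi}\int\cosh^2(\gamma t)|\hat f(t)|^2\,dt\le L,\qquad \hat f(t)=\int e^{-itx}f(x)\,dx .$$
The positive numbers $\sigma,\gamma,L$ are fixed and known, and $h\to0$. Put
$$Q=\frac{L}{\sigma^2h},\qquad W=\frac{\log Q}{2\gamma},\qquad \varepsilon_m^2=\frac{\sigma^2h}{2\pi\gamma}W^{2m},\qquad \psi_m^2=\frac{\varepsilon_m^2\log Q}{2m+1}.$$

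Let $\mathcal W$ consist of the even functions $w\ge0$ which are non-decreasing on $[0,\infty)$, are not constant on $(0,\infty)$, and satisfy $\int e^{-\alpha u^2}w(u)\,du<\infty$ for some $\alpha<1/2$. With $\xi\sim N(0,1)$, put
$$c_w=\mathrm E(\xi^2-1)w(\xi)>0 .$$
The maximal risk of an estimator $T$ of $f^{(m)}(x)$ is
$$R_{h,m}(T)=\sup_{f\in\mathcal A_\gamma(L)}\mathrm E_f\,w\big((T-f^{(m)}(x))/\psi_m\big).$$

For a multiplier $v$ with inverse Fourier transform $\check v$, write
$$F[v](x)=h\sum_j\check v(x-jh)y_j,\qquad z_r(t)=\Big(1+\frac{\cosh^2\gamma t}{rQ}\Big)^{-1}.$$
The estimator of Golubev *et al.* (1996) is $\tilde f_h=F[z_1]$. They proved that $R_{h,m}(\tilde f_h^{(m)}(x))$ and $\inf_TR_{h,m}(T)$ both tend to $\mathrm Ew(\xi)$.

Our constant comes from an auxiliary problem. One observes $\theta(t)$, $t>0$, in standard Gaussian white noise, and estimates $\int_0^\infty\theta(t)\,dt$ under the restriction
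$$\int_0^\infty e^t\theta^2(t)\,dt\le M. \tag{2.1}$$
Let $\mathcal R(M)$ be the minimax quadratic risk.

**Theorem 2.1.** *There is a number $\varkappa$ such that, for all $M>0$,*
$$\log M\le\mathcal R(M)+\varkappa\le2\log(\sqrt M+\pi). \tag{2.2}$$
*It satisfies $0.25<\varkappa<1.36$.*

**Theorem 2.2.** *For any $x\in\mathbb R$, $m=0,1,\dots$ and $w\in\mathcal W$,*
$$\inf_TR_{h,m}(T)=\mathrm Ew(\xi)+\frac{(2m+1)c_w}{2\log Q}\big(\log4-\varkappa+o(1)\big). \tag{2.3}$$
*This expansion is attained by an estimator which does not depend on $w$. On the other hand,*
$$\inf_{T\ \mathrm{affine}}R_{h,m}(T)=\mathrm Ew(\xi)+\frac{(2m+1)c_w}{2\log Q}\big(\log4+o(1)\big), \tag{2.4}$$
*and this is attained by $\tilde f_h^{(m)}(x)$. For $m=0$ and quadratic loss, more precisely,*
$$\inf_T\sup_{f\in\mathcal A_\gamma(L)}\mathrm E_f(T-f(x))^2=\frac{\sigma^2h}{2\pi\gamma}\big(\log4Q-\varkappa+O(h^{1/3})\big). \tag{2.5}$$

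Let $\rho_h$ be the minimax mean squared error for $f^{(m)}(x)$ on $\mathcal A_\gamma(L)$. Let $\rho_h^{(d)}$ be the supremum of the corresponding errors on $\mathcal A_\gamma(L)\cap E$, over all affine spaces $E$ of dimension $d$.

**Theorem 2.3.** *For any fixed $x$, $m$ and $d\ge1$,*
$$\liminf_{h\to0}\,(\rho_h-\rho_h^{(d)})/\varepsilon_m^2>0 .$$
*For $d=1$ we have $\rho_h^{(1)}=\psi_m^2+(\log4-2\log\pi+o(1))\varepsilon_m^2$.*

A part of the gain can be obtained for all points and derivatives by a single explicit estimator. Define
$$Z=\varepsilon_0^{-1}F[(1+\operatorname{sign}t)\,z_1(1-z_1)],\qquad f_h^\dagger=\tilde f_h-\frac{\varepsilon_0}{9}\operatorname{Re}\Big\{Z\Big(\frac13+|Z|^2\Big)\Big\}.$$

**Theorem 2.4.** *For each $m$ there is $h_m>0$ such that, for all $h<h_m$, $x\in\mathbb R$ and $f\in\mathcal A_\gamma(L)$,*
$$\mathrm E_f\big(f_h^{\dagger(m)}(x)-f^{(m)}(x)\big)^2\le\mathrm E_f\big(\tilde f_h^{(m)}(x)-f^{(m)}(x)\big)^2-\varepsilon_m^2/40 .$$

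**Remark 2.1.** Since $1.36<\log4$, the minimax risk approaches its limit from above. For small $h$, no estimator has maximal risk as low as $\mathrm Ew(\xi)$. For quadratic loss, one-dimensional subfamilies give a second term of the opposite sign.

**Remark 2.2.** The constant $\varkappa$ appears for any Hilbert balls whose linear minimax risk depends logarithmically on the radius, in the sense of (3.3) below. It also has a first-order meaning. Consider estimation at a point, in white noise on the line, over the Sobolev ball $\int(1+t^2)^\beta|\hat f|^2\,dt\le L$. As the noise level vanishes, the linear minimax risk is asymptotically proportional to $L^{1/(2\beta)}$. Apply Lemma 3.2 along diagonal sequences, with this risk normalized to equal $2\beta$. It follows that the upper and lower limits of the ratio of the minimax to the linear minimax quadratic risk are both $1-\varkappa/(2\beta)+o(1/\beta)$ as $\beta\to\infty$.

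**Remark 2.3.** The estimator attaining (2.3) is constructed for given $x$ and $m$. We do not know whether the derivatives of one estimator of $f$ can attain (2.3) at all points simultaneously.

## 3. Proofs of the theorems

We begin with an abstract problem. Let $A\ge0$ be a bounded operator on a separable real Hilbert space. We observe $Y=A^{1/2}\theta+\zeta$, where $\zeta$ is white noise and $\|\theta\|\le1$, and estimate $\Phi=\langle\phi,\theta\rangle$. By polar decomposition and sufficiency, observation of $K\theta$ in white noise reduces to this form with $A=K^*K$.

Let $\nu$ be the spectral measure of $A$ associated with $\phi$, and $R$ the minimax quadratic risk. Then $R$ depends only on $\nu$. Indeed, the cyclic subspace generated by $\phi$ is isomorphic to $L_2(\nu)$, and its complement gives an independent observation of a component of $\theta$ which does not enter $\Phi$. Since $\Phi$ is bounded, the minimax theorem shows that $R$ is the supremum of the Bayes risks of finitely supported priors.

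Define
$$\Lambda(r)=\min_k\{\|k\|^2+r\|\phi-A^{1/2}k\|^2\}=\langle\phi,(A+r^{-1})^{-1}\phi\rangle=\int\frac{r\,\nu(d\lambda)}{1+r\lambda}.$$
An affine estimator with variance $V$ and maximal absolute bias $b$ satisfies
$$V+rb^2\ge\Lambda(r),\qquad r>0. \tag{3.1}$$

Let $p_J(c)=J^{-1}\cos^2(\pi c/2J)$ on $[-J,J]$, and $p_J=0$ elsewhere. If $\theta=ce$ and $c$ has density $p_J$, the van Trees inequality (Gill and Levit 1995) bounds the Bayes risk from below by
$$\frac{\langle\phi,e\rangle^2}{\langle Ae,e\rangle+\pi^2/J^2}\ge2\langle\phi,e\rangle-\langle Ae,e\rangle-\frac{\pi^2}{J^2}. \tag{3.2}$$
Taking $e=(A+\pi^2/\delta)^{-1}\phi$ and $J^2=\delta/\|e\|^2$, we see that the minimax risk on $\|\theta\|^2\le\delta$ is at least $\Lambda(\delta/\pi^2)$.

Call a family of problems, indexed by a real parameter $n\to\infty$, *logarithmic* if
$$\Lambda(r)-\Lambda(1)\to\log r\qquad\text{for every }r>0. \tag{3.3}$$
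The index $n$ will usually be omitted. For problem (2.1), $\nu$ is Lebesgue measure on $[0,M]$, so the choice $M=n$ gives an example.

For $M>0$ let $P=1_{(M,\infty)}(A)$. One prime will mark components in the range of $I-P$, and two primes those in the range of $P$; thus $\Phi=\Phi'+\Phi''$. Put
$$u=A^{-1/2}P\phi,\qquad U=\langle u,Y\rangle,\qquad S=\|u\|.$$
Then $U\sim N(\Phi'',S^2)$ is independent of $Y'$. Let $R'(r)$ be the minimax quadratic risk for $\Phi'$, based on $Y'$, when $\|\theta'\|^2\le r$.

**Lemma 3.1.** *In a logarithmic family, $\int g\,d\nu\to\int_0^\infty g\,d\lambda$ whenever $(1+\lambda)^2g(\lambda)$ is bounded and has finitely many discontinuities. Moreover, $\Lambda(1)\to\infty$ and, for fixed $M$ and $r$,*
$$S^2=\Lambda(1)-\log M+o(1),\quad\|\phi'\|^2\to M,\quad\|A^{-1}P\phi\|^2\to M^{-1},\quad R'(r)\to\mathcal R(rM). \tag{3.4}$$

*Proof.* Let $\mu$ be the image of $(1+\lambda)^{-2}\nu$ under $z=\lambda/(1+\lambda)$. For $r\ne1$,
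$$\int\frac{\mu(dz)}{1+(r-1)z}=\frac{\Lambda(r)-\Lambda(1)}{r-1}\to\int_0^1\frac{dz}{1+(r-1)z}.$$
Hence the masses of $\mu$ are bounded. Expansion in powers of $r-1$ shows that every weak limit point has the moments of Lebesgue measure on $[0,1]$. This proves the first assertion. The divergence of $\Lambda(1)$ and the first three relations in (3.4) follow; for instance,
$$\Lambda(1)-S^2\to\int_0^M\frac{d\lambda}{1+\lambda}-\int_M^\infty\frac{d\lambda}{\lambda(1+\lambda)}=\log M .$$

For the last relation, realize the spectral measure $\nu|_{[0,M]}$ on $L_2(0,1)$. Take $\phi$ to be the constant $\nu([0,M])^{1/2}$, and $A$ to be multiplication by the quantile function of the normalized measure. These quantile functions converge uniformly to $t\mapsto Mt$. The distributions of the observations therefore converge in total variation, uniformly on balls. Since the estimators can be taken uniformly bounded, the minimax risks converge. Rescaling $\theta$ by $\sqrt r$ turns the limiting spectral measure into Lebesgue measure on $[0,rM]$. □

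**Lemma 3.2.** *There is a number $\varkappa$ satisfying (2.2) such that $R=\Lambda(1)-\varkappa+o(1)$ in every logarithmic family.*

*Proof.* Let $T'(Y')$ have maximal risk $R'(1)+o(1)$ and satisfy $|T'|\le\|\phi'\|$. By (3.4), the estimator $T_M=U+T'$ satisfies
$$\sup_\theta\mathrm E(T_M-\Phi)^2=\Lambda(1)+\mathcal R(M)-\log M+o(1). \tag{3.5}$$

For a lower bound, use independent priors on $\|\theta'\|^2\le1-\delta$ and $\|\theta''\|^2\le\delta$. Their Bayes risks add. The consequence of (3.2) noted above, together with Lemma 3.1, gives
$$R\ge R'(1-\delta)+\int_{\lambda>M}\frac{\nu(d\lambda)}{\lambda+\pi^2/\delta}=\Lambda(1)+\mathcal R((1-\delta)M)-\log(M+\pi^2/\delta)+o(1).$$
Given $M_0>0$, choose $\delta=\pi/(\sqrt{M_0}+\pi)$ and $M=M_0/(1-\delta)$. Then $M+\pi^2/\delta=(\sqrt{M_0}+\pi)^2$. Thus all limit points of $R-\Lambda(1)$ are bounded below and above, respectively, by
$$\sup_{M>0}\{\mathcal R(M)-2\log(\sqrt M+\pi)\}\qquad\text{and}\qquad\inf_{M>0}\{\mathcal R(M)-\log M\}.$$
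The difference of the expressions in braces tends to zero as $M\to\infty$. The two bounds therefore coincide, and we denote their common value by $-\varkappa$. □

**Lemma 3.3.** *In a logarithmic family, let $\psi^2=\Lambda(1)+O(1)$ and $w\in\mathcal W$. Then*
$$\inf_T\sup_\theta\mathrm Ew\Big(\frac{T-\Phi}\psi\Big)=\mathrm Ew(\xi)+\frac{c_w}{2\psi^2}\big(\Lambda(1)-\psi^2-\varkappa+o(1)\big), \tag{3.6}$$
*and one estimator attains this for all $w$. For affine estimators, the right-hand side with $\varkappa$ omitted is a lower bound.*

*Proof.* The function $H(a,s)=\mathrm Ew(a+\sqrt s\,\xi)$ is even in $a$ and smooth for $s$ near $1$. It satisfies $H_s=H_{aa}/2$ and $H_{aa}(0,1)=c_w$. Hence, near $(0,1)$,
$$H(a,s)=\mathrm Ew(\xi)+\tfrac12c_w(a^2+s-1)+O\big(a^4+(s-1)^2\big). \tag{3.7}$$
Comparison of the tails of $|a+\sqrt s\,\xi|$ and $|\xi|$ also gives
$$H(a,s)>\mathrm Ew(\xi)\qquad\text{if }s\ge1,\ (a,s)\ne(0,1). \tag{3.8}$$

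*Upper bound.* The risk of $T_M$ equals $\mathrm EH\big((T'-\Phi')/\psi,S^2/\psi^2\big)$. Let $M\to\infty$ so slowly that $M=o(\psi)$, $\|\phi'\|^2\le2M$, and both (3.5) and the first relation of (3.4) remain valid. The remainder in (3.7) is then $O(M^2/\psi^4)=o(\psi^{-2})$. Now apply (3.5) and (2.2).

*Lower bound.* Fix a large $M$ and put $\delta=M^{-1/3}$. By (3.4) and (2.2), there are priors on $\|\theta'\|^2\le1-\delta$ for which
$$\mathrm E\operatorname{var}(\Phi'\mid Y')\ge\log((1-\delta)M)-\varkappa+o(1). \tag{3.9}$$
Independently, let $\theta''=cS^{-1}A^{-1}P\phi$, where $c$ has density $p=p_J$ and $J^2=\delta MS^2/2$. For large $n$, $\|\theta''\|^2\le\delta$. We have $\Phi''=Sc$, and $U/S\sim N(c,1)$ is sufficient for $c$.

Put $w_n(y)=w(Sy/\psi)$. Writing an estimator as $U+a$, we find that the Bayes risk is
$$\mathrm E\int\inf_a\mathrm E\Big[\mathcal I\Big(t,\frac{\Phi'-a}{S}\Big)\Bigm|Y'\Big]dt,\qquad \mathcal I(t,y)=\mathrm E\,w_n(y+\xi)p(t+\xi). \tag{3.10}$$

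Below, $C$ denotes constants depending only on $w$. For all real $t$ and $\xi$,
$$p(t+\xi)\ge p(t)+p'(t)\xi-CJ^{-3}\xi^2,\qquad p'(t)^2\le\pi^2J^{-3}p(t). \tag{3.11}$$
Let $H_n(y)=\mathrm Ew_n(y+\xi)$. For $|y|\le1$ we have $|\mathrm E\xi w_n(y+\xi)|=|H_n'(y)|\le C|y|$. Therefore
$$\mathcal I(t,y)\ge p(t)H_n(y)-C|p'(t)||y|-CJ^{-3}\ge p(t)\{H_n(y)-\delta y^2\}-C\delta^{-1}J^{-3}.$$

For $|y|>1$, use (3.8) to choose $C_0,c_0>0$ with $\mathrm E\min\{w(1+\xi),C_0\}>\mathrm Ew(\xi)+3c_0$. Apply (3.11) with the smaller loss $\min(w_n,C_0)$, whose Gaussian expectation increases with $|y|$. For large $n$,
$$\mathcal I(t,y)\ge p(t)\{H_n(0)+2c_0\}-C|p'(t)|-CJ^{-3}\ge p(t)\{H_n(0)+c_0\}-CJ^{-3}.$$

The functions $(H_n(y)-H_n(0))/y^2$ converge uniformly on $[-1,1]$ to a positive continuous function, equal to $c_w/2$ at zero. So, if $M$ is large enough, there is $c_\delta>0$ such that for large $n$ and all $t,y$,
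$$\mathcal I(t,y)\ge p(t)\big[H_n(0)+\min\{(c_w/2-2\delta)y^2,c_\delta\}\big]-C\delta^{-1}J^{-3}.$$

Restrict the integral in (3.10) to $|t|\le J$ and insert this bound. The resulting infimum can be restricted to $|a|\le\|\phi'\|$. Since $S\to\infty$, the truncation at $c_\delta$ is then inactive. The Bayes risk is thus at least
$$H_n(0)+S^{-2}\big\{(c_w/2-2\delta)\,\mathrm E\operatorname{var}(\Phi'\mid Y')-C\delta^{-2}M^{-1}\big\}.$$
By (3.7) and (3.4),
$$H_n(0)=\mathrm Ew(\xi)+\frac{c_w}{2\psi^2}\big(\Lambda(1)-\log M-\psi^2+o(1)\big).$$
Together with (3.9), this gives the lower bound in (3.6) up to a term $O(M^{-1/3}\log M)$ inside the brackets. Let $M\to\infty$.

*Affine estimators.* With variance $s\psi^2$ and maximal absolute bias $a\psi$, the maximal risk is $H(a,s)$. It suffices to consider sequences along which $H(a,s)\le\mathrm Ew(\xi)+o(1)$. Then $(a,s)$ is bounded, because $\sup w>\mathrm Ew(\xi)$. By (3.1), $s+ra^2\ge1-o(1)$ for every $r>0$, so every limit point has $s\ge1$. Fatou's lemma and (3.8) give $(a,s)\to(0,1)$.

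Put $y=a^2+s-1$. Inequality (3.1) with $r=1/2$ gives $a^2\le2y+O(\psi^{-2})$. Hence the remainder in (3.7) is $O(y^2+\psi^{-4})$. With $r=1$ it gives $y\ge(\Lambda(1)-\psi^2)/\psi^2$. Since $c_wy/2-Cy^2$ increases near zero, the assertion follows. □

We now return to regression. As in Golubev *et al.* (1996), sums over the grid are handled by the Poisson formula.

**Lemma 3.4.** *For real $f_1,f_2$ of finite norm, and $\eta_h=8/(e^{2\pi\gamma/h}-1)$,*
$$\Big|h\sum_jf_1(jh)f_2(jh)-\int f_1f_2\Big|\le\eta_h\|f_1\|_\gamma\|f_2\|_\gamma. \tag{3.12}$$
*For fixed $r>0$, $l\ge0$ and $g\in C[0,1]$,*
$$\gamma\int|t/W|^l\,g(z_r)z_r(1-z_r)\,dt\to\int_0^1g(z)\,dz, \tag{3.13}$$
$$\gamma\int(t/W)^{2m}z_r\,dt=\frac{\log Q}{2m+1}+\log4r+o(1). \tag{3.14}$$

*Proof.* The product $f_1f_2$ and its derivative are integrable, so the difference in (3.12) equals $\sum_{j\ne0}\widehat{f_1f_2}(2\pi j/h)$. Since $\cosh a\cosh b\ge e^{|a+b|}/4$, the Cauchy–Schwarz inequality gives $|\widehat{f_1f_2}(t)|\le4e^{-\gamma|t|}\|f_1\|_\gamma\|f_2\|_\gamma$. Summing proves (3.12).

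Substitute $2\gamma|t|=\log(4rQ)+\tau$. Then $z_r\to(1+e^\tau)^{-1}$ and $|t|/W=1+(\tau+\log4r)/\log Q$. Both $z_r(1-z_r)$ and $|z_r-1_{\tau<0}|$ are at most $4e^{-|\tau|}$. Dominated convergence gives (3.13).

In (3.14), the contribution of $z_r-1_{\tau<0}$ tends to zero because its limit is odd in $\tau$. The contribution of $1_{\tau<0}$ is $\log^{2m+1}(4rQ)/((2m+1)\log^{2m}Q)$, which has the stated expansion. □

Equip the functions with the norm $L^{-1/2}\|\cdot\|_\gamma$, and put $\ell_v(f)=(2\pi)^{-1}\int e^{itx}v\hat f\,dt$. For multipliers with $v(-t)=\overline{v(t)}$, these functionals have inner products
$$\langle\ell_{v_1},\ell_{v_2}\rangle=\frac{\varepsilon_0^2\gamma}{r}\int v_1\bar v_2\,\frac{z_r}{1-z_r}\,dt,\qquad r>0. \tag{3.15}$$
All kernels used below have norms bounded by a power of $Q$. By (3.12), up to errors exponentially small in $1/h$, uniformly in $x$ and $f\in\mathcal A_\gamma(L)$,
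$$\mathrm E_fF[v](x)=\ell_v(f),\qquad\operatorname{cov}\big(F[v_1](x),F[v_2](x)\big)=\varepsilon_0^2\gamma\int v_1\bar v_2\,dt. \tag{3.16}$$

The regression problem has the abstract form with $Kf=(f(jh)/\sigma)_j$ and $\Phi=f^{(m)}(x)/\varepsilon_m$. Here $\|\phi\|^2=O(Q)$. If $A_0$ is the Fourier multiplier $Q/\cosh^2\gamma t$, then $\|A-A_0\|\le Q\eta_h$. By the resolvent identity, $\Lambda(r)$ differs by $o(1)$ from its value for $A_0$, which is the integral in (3.14). Hence
$$\Lambda(r)=\psi_m^2/\varepsilon_m^2+\log4r+o(1), \tag{3.17}$$
and the family is logarithmic.

**Proof of Theorem 2.1.** Inequality (2.2) was proved in Lemma 3.2. We first show that $\varkappa>0.25$, by an upper bound on the risk. The idea of adding a nonlinear function of an auxiliary linear statistic, which we use again later, goes back to Sacks and Strawderman (1982).

In the regression problem with $m=0$, put
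$$T=F[z_{1/2}](x)/\varepsilon_0,\qquad X=3F[z_{1/2}(1-z_{1/2})](x)/\varepsilon_0,\qquad b=\Phi-\mathrm ET,\qquad s=\mathrm EX .$$
We omit terms which are $o(1)$ uniformly in $f$. By (3.13)–(3.17),
$$\operatorname{var}T=\Lambda(1)-\log2-1,\qquad\operatorname{var}X=\operatorname{cov}(T,X)=3/2 .$$
The functionals $b$ and $s$ have squared norms $2$ and $6$, and inner product $3$. Consequently $|s|\le\sqrt6$ and
$$|b-s/2|\le\tfrac12(2-s^2/3)^{1/2}\le\tfrac34-\tfrac1{12}s^2 .$$

Let $G=\frac15e^{3/4}\sin X$. Gaussian integration gives $\mathrm EG=\frac15\sin s$, $\operatorname{cov}(T,G)=\frac3{10}\cos s$, and
$$\operatorname{var}G=\tfrac1{50}\{e^{3/2}-1+(1-e^{-3/2})\cos2s\}<0.0852 .$$
By symmetry we may take $s\ge0$. The risk of $T+G$ is then at most $\operatorname{var}T+0.0852+\Psi(s)$, where
$$\Psi(s)=N(s)^2+\tfrac35\cos s,\qquad N(s)=\tfrac34+\tfrac12s-\tfrac1{12}s^2-\tfrac15\sin s .$$
The following values are rounded upwards.

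| $s$ | $0$ | $0.5$ | $1$ | $1.5$ | $2$ | $\sqrt6$ |
|---|---|---|---|---|---|---|
| $\Psi(s)$ | 1.163 | 1.307 | 1.321 | 1.282 | 1.276 | 1.353 |

The function $N$ is positive and increasing on $[0,\sqrt6]$, with $N(2)<1.235$ and $N(\sqrt6)<1.35$. Also $\Psi''\ge2NN''-\frac35\cos s$, where $N''=\frac15\sin s-\frac16$. On $[0,2]$ this gives $\Psi''\ge-1.012$, whence $\Psi\le1.321+1.012/32<1.353$. On $[2,\sqrt6]$ we have $N''>-0.04$ and $-\frac35\cos s>0.24$, so $\Psi$ is convex there. Thus $\Psi\le1.353$ throughout, and Lemma 3.2 yields
$$\varkappa\ge1+\log2-0.0852-1.353>0.25 .$$

We turn to a lower bound on the risk. On $L_2(0,n)$, let $\phi=1$ and let $A$ be multiplication by $\lambda$. The minimax risk on $\|\theta\|^2\le B$ is $\mathcal R(Bn)$. Put $\omega=(\log100)/99$ and
$$e_0=\frac1{\lambda+100},\qquad e_1=\frac1{\lambda+1}-e_0,\qquad e_2=e_0-\alpha e_1,\qquad\alpha=\frac{\omega-0.01}{1.01-2\omega}.$$
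In $L_2(0,\infty)$ we have $e_1\perp e_2$, $\|e_1\|^2=1.01-2\omega$ and $\|e_2\|^2=0.01-\alpha(\omega-0.01)$. Further,
$$q_0:=\int_0^\infty e_1(1-\lambda e_0)\,d\lambda=100\omega-1,\qquad q_1:=\int_0^\infty\lambda e_1^2\,d\lambda=101\omega-2 .$$

On $(0,n)$, both $\langle\phi,e_2\rangle$ and $\langle Ae_2,e_2\rangle$ are $\log n+O(1)$, and
$$2\langle\phi,e_2\rangle-\langle Ae_2,e_2\rangle=\log(n/100)+1-2\alpha q_0-\alpha^2q_1+o(1).$$
Let $e=e_1-e_2\langle Ae_1,e_2\rangle/\langle Ae_2,e_2\rangle$. Then $\langle Ae,e_2\rangle=0$, and
$$\|e-e_1\|\to0,\qquad\langle Ae,e\rangle\to q_1,\qquad\langle\phi,e\rangle\to q_0+\alpha q_1 .$$

Take the prior $\theta=\pm\langle Ae,e\rangle^{-1/2}e+ce_2$, with a fair sign and an independent $c$ of density $p_5$. It is supported on $\|\theta\|^2\le B+o(1)$, where $B=\|e_1\|^2/q_1+25\|e_2\|^2$. The two parameters are observed independently, so their Bayes risks add.

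The Bayes risk for a fair sign in standard normal noise is $e^{-1/2}\mathrm E\operatorname{sech}\xi$ (cf. Casella and Strawderman 1981). By the Cauchy–Schwarz inequality, it is at least
$$e^{-1/2}\frac{(\mathrm Ee^{-3\xi^2/8})^2}{\mathrm E(e^{-3\xi^2/4}\cosh\xi)}=\frac{2\sqrt{10}}7e^{-0.7}>0.4486 .$$
Using (3.2) for $c$, and $\mathcal R(M)=\log M-\varkappa+o(1)$, we obtain
$$\varkappa\le\log(100B)-1+2\alpha q_0+\alpha^2q_1+\frac{\pi^2}{25}-0.4486\,\frac{(q_0+\alpha q_1)^2}{q_1}.$$
To six decimal places, $\alpha=0.039824$, $q_0=3.651687$, $q_1=2.698204$ and $B=0.553487$. Hence
$$\varkappa\le4.0137-1+0.2952+0.3948-0.4486\times5.2372<1.36.\qquad\square$$

**Proof of Theorem 2.2.** Apply Lemma 3.3 with $\psi=\psi_m/\varepsilon_m$, and use (3.17). This proves (2.3) and the lower bound in (2.4).

Let $V$ and $b$ be the variance and maximal absolute bias of $\tilde f_h^{(m)}(x)/\varepsilon_m$. By (3.13)–(3.17), $b^2\to1$ and $V+b^2=\Lambda(1)+o(1)$. By (3.7), this estimator attains (2.4).

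For (2.5), use the inequality $\|A^{1/2}-A_0^{1/2}\|\le\|A-A_0\|^{1/2}$, a consequence of the operator monotonicity of the square root. Replacing $A$ by $A_0$ changes the distributions by an exponentially small amount in total variation. Since $\|\phi\|^2=O(Q)$, the change in $R$ is also exponentially small.

For $m=0$, the problem with $A_0$ has the same spectral measure as the auxiliary problem with (2.1) replaced by
$$\int_0^\infty\cosh^2(t/2)\,\theta^2(t)\,dt\le Q. \tag{3.18}$$
By inclusion and (2.2), its risk is at most $\mathcal R(4Q)\le\log4Q-\varkappa+\pi Q^{-1/2}$.

For the lower bound put $\delta=Q^{-1/3}$ and $t_0=\log(1/\delta)$. Let $\theta=c$ on $(0,t_0)$, with $c^2\le\delta^2Q$. On the rest of the half-line require
$$\int_{t_0}^\infty e^{t-t_0}\theta^2\,dt\le M:=4Q\delta(1-\delta)(1+\delta)^{-2}.$$
The two parts contribute at most $\delta Q$ and $(1-\delta)Q$ to (3.18). Independent priors, (3.2) and (2.2) bound the risk from below by
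$$t_0-\frac{\pi^2}{\delta^2Q}+\log M-\varkappa=\log4Q-\varkappa+O(Q^{-1/3}).\qquad\square$$

**Proof of Theorem 2.3.** We work in the abstract problem. An affine section of the unit ball is a translate of a subset of the parallel central section, so only linear subspaces need be considered.

Let $d=1$. The lower bound $\Lambda(\pi^{-2})$ follows from (3.2). Conversely, let $\|e\|=1$ and $\tau^2=\langle Ae,e\rangle$. By the Cauchy–Schwarz inequality,
$$\langle\phi,e\rangle^2\le\Lambda(r)(\tau^2+1/r),\qquad r>0.$$
The minimax risk for a normal mean in $[-\tau,\tau]$, with unit variance, is $1-(\pi^2+o(1))/\tau^2$ as $\tau\to\infty$ (Levit 1980; Bickel 1981). So, for each $r>\pi^{-2}$, there is $\tau_0$ such that the risk on the segment $[-e,e]$ is at most $\langle\phi,e\rangle^2/(\tau^2+1/r)\le\Lambda(r)$ whenever $\tau\ge\tau_0$. For $\tau\le\tau_0$, a linear estimator has risk at most
$$\frac{\langle\phi,e\rangle^2}{\tau^2+1}\le\Lambda(2)\frac{\tau_0^2+1/2}{\tau_0^2+1},$$
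which is smaller than $\Lambda(r)$ for large $n$. Letting $r\downarrow\pi^{-2}$ and using (3.17) proves the formula for $\rho_h^{(1)}$.

Now suppose that, along a sequence, there are $d$-dimensional subspaces $E_n$ whose unit balls have minimax risk $R-o(1)$. Fix a large integer $M$, and put $l=\log M$. By (3.5), (2.2) and Lemma 3.2, the maximal risk of $T_M$ is at most
$$R+2\pi M^{-1/2}+o(1). \tag{3.19}$$
Its squared bias is at most $\mathcal R(M)+o(1)\le\log(1+M)+o(1)$. Its absolute bias is therefore at most $2\sqrt l$ for large $n$.

Let $\theta_M$ minimize $\|u-PA^{1/2}\theta\|^2+l\|\theta\|^2$ over $E_n$. Denote the minimum by $D^2$, and put $k=u-PA^{1/2}\theta_M$. The normal equations give
$$\langle k,A^{1/2}\theta\rangle=l\langle\theta_M,\theta\rangle\quad(\theta\in E_n),\qquad\langle k,u\rangle=D^2 .$$

Suppose that $D\ge30$, and let $X=\sqrt l\,\langle k,Y\rangle/(10D)$. On the unit ball of $E_n$,
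$$|\mathrm EX|\le l/10,\qquad\operatorname{var}X\le l/100,\qquad\operatorname{cov}(U,X)\ge3\sqrt l .$$
Since $X$ is independent of $Y'$, Gaussian integration by parts yields
$$\mathrm E(T_M-\Phi)\sinh X=\operatorname{cov}(U,X)\,\mathrm E\cosh X+\mathrm E(T'-\Phi')\,\mathrm E\sinh X\ge\sqrt l .$$
Also $\mathrm E\sinh^2X\le\exp(2|\mathrm EX|+2\operatorname{var}X)\le M^{0.22}$. Subtracting $\sqrt l\,M^{-0.22}\sinh X$ from $T_M$ thus lowers its risk on this ball by at least $lM^{-0.22}$. For large $M$ and $n$, this and (3.19) contradict the choice of $E_n$. Consequently, for every large $M$ and all sufficiently large $n$,
$$\|\theta_M\|\le30/\sqrt{\log M},\qquad\|u-PA^{1/2}\theta_M\|\le30. \tag{3.20}$$

For integers $t\ge2$ define
$$u_t=A^{-1/2}1_{(t,t^2]}(A)\phi,\qquad L_t(\theta)=\langle u_t,A^{1/2}\theta\rangle/\log t .$$
By Lemma 3.1, $\|u_t\|^2\to\log t$, and the norm of $L_t$ is bounded in $n$. If $t\ge M$, then $\langle u_t,u\rangle=\|u_t\|^2$, so (3.20) gives
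$$\limsup_n|L_t(\theta_M)-1|\le30/\sqrt{\log t}.$$

Identify each $E_n$ isometrically with $\mathbb R^d$. Pass to a subsequence along which all the vectors $\theta_M$ and all the functionals $L_t|_{E_n}$ converge, and keep the same letters for the limits. Then $\lim_{t\to\infty}L_t(\theta_M)=1$ for every large $M$. Hence $\lim_tL_t$ is a linear functional on the span of these vectors, and equals $1$ on each of them. This is impossible, because the span is finite-dimensional and $\theta_M\to0$. □

**Proof of Theorem 2.4.** All estimates below are uniform in $x$ and $f$. Put
$$\Delta=(\tilde f_h^{(m)}(x)-f^{(m)}(x))/\varepsilon_m,\qquad X=X_1+iX_2=i^mZ(x),\qquad G=X_1(\tfrac13+|X|^2).$$

The multiplier of $(iW)^{-l}Z^{(l)}-Z$ is that of $Z$ times $(t/W)^l-1$. By (3.15), (3.16) and the substitution in Lemma 3.4, this Gaussian variable has mean and standard deviation $O(1/\log Q)$. Apply Leibniz's rule to $Z^2\bar Z$, and note that $(iW+iW-iW)^m=(iW)^m$. We obtain
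$$(f_h^{\dagger(m)}(x)-f^{(m)}(x))/\varepsilon_m=\Delta-G/9+\varrho,\qquad(\mathrm E\varrho^2)^{1/2}=O(1/\log Q).$$
Since $\mathrm E\Delta^2=O(\log Q)$, the remainder $\varrho$ changes the mean square by $o(1)$.

The multipliers of $\varepsilon_0X_1$ and $\varepsilon_0X_2$ are $(i\operatorname{sign}t)^mz_1(1-z_1)$ and $(i\operatorname{sign}t)^{m-1}z_1(1-z_1)$. Write $s=s_1+is_2=\mathrm EX$. Omitting terms $o(1)$, we find from (3.13), (3.15) and (3.16) that
$$\operatorname{var}X_1=\operatorname{var}X_2=\tfrac16,\qquad\operatorname{cov}(\Delta,X_1)=\tfrac12,\qquad\operatorname{cov}(X_1,X_2)=\operatorname{cov}(\Delta,X_2)=0 .$$
Likewise $|\mathrm E\Delta|\le1$. The functionals $s_1,s_2$ are orthogonal and have squared norm $1/3$, so $|s|^2\le1/3$.

With $q=1+|s|^2\in[1,4/3]$, we have $\mathrm EG=s_1q$ and $\mathrm E\,\partial G/\partial X_1=q+2s_1^2$. Gaussian integration by parts gives
$$\mathrm E(\Delta G)\ge\frac q2+s_1^2-|s_1|q\ge\frac q2-\frac{q^2}4\ge\frac29 .$$
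The moments $\mathrm E|X|^2$, $\mathrm E|X|^4$ and $\mathrm E|X|^6$ increase with $|s|$, and are at most $2/3$, $7/9$ and $34/27$. Hence $\mathrm EG^2\le50/27$, and
$$\mathrm E\Delta^2-\mathrm E(\Delta-G/9)^2\ge\frac4{81}-\frac{50}{2187}-o(1)>\frac1{40}$$
for small $h$. □
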